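\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\lp}{\preccurlyeq}
\newcommand{\gp}{\succcurlyeq}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}
\title{On the Number of Rounds of Adaptive LASSO\\ for Predictive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The twin adaptive LASSO selects variables, refits them by OLS, and selects again. Its second round was introduced to deal with cointegration among a fixed number of predictors. We ask how many rounds are needed when the number $p$ of irrelevant persistent predictors grows. For independent Gaussian unit root or local unit root predictors, we prove that $t$ rounds with tuning parameter $\lambda$ leave $p\lambda^{-2t}$ false positives, up to logarithmic factors, and none once this quantity falls well below one. About $\log p/(2\log\lambda)$ rounds are therefore necessary and sufficient, even though the predictors are not cointegrated. The number of rounds also determines how weak a signal can be selected. Under the best tuning, $T$ rounds require the $t$-statistic of a stationary predictor to exceed $p^{1/(4T)}$. This is $p^{1/4}$ for the adaptive LASSO and $p^{1/8}$ for its twin. We obtain the corresponding exponents for every order of integration $d>1/2$.
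\end{abstract}

\section{Introduction}

Many candidate predictors in finance and macroeconomics are highly persistent, and most have little predictive value. A selection method for such data has to discard a large number of irrelevant trends while keeping a few weak signals.

The adaptive LASSO (Alasso; Zou, 2006) is a standard tool for this task. Lee, Shi and Gao (2022; LSG below) found that it can retain irrelevant variables that are cointegrated with one another. Their remedy, the twin adaptive LASSO (TAlasso), refits the selected variables by OLS and applies Alasso to them again. The first round breaks the irrelevant cointegrating relations and the second removes what is left. In their fixed-dimensional model a third round has nothing to do, and without cointegration one round is enough.

This paper asks how many rounds are needed in general, and what each round buys. We let the number $p$ of irrelevant persistent predictors grow with the sample size. We take them to be independent, so that cointegration plays no part in the answer.

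Our main result counts the false positives after every round. With $p$ irrelevant random walks and tuning parameters $\lambda_1,\lambda_2,\ldots$, the count after round $t$ is
\[
\frac{p}{(\lambda_1\cdots\lambda_t)^2}
\]
up to logarithmic factors, until it drops to zero. We prove both the upper and the lower bound. With a common $\lambda$, the threshold for removing all the random walks is $p^{1/2}$ for Alasso and $p^{1/4}$ for TAlasso. No fixed number of rounds works over the whole range of tuning parameters that is admissible in fixed dimension.

A larger $\lambda$ cannot always replace an extra round, because it also removes weak active predictors. Our second result describes this conflict exactly. Let one stationary predictor be active, and let $\tau$ be its coefficient divided by its standard error. Then $T$ rounds can be tuned to select the true model if $\tau$ is well above $p^{1/(4T)}$. They cannot if $\tau$ is well below $p^{1/(4T)}$, even when each round has its own tuning parameter. Here and throughout, tuning parameters are nonrandom and grow faster than any power of $\log n$.

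The obstacle in the proof is that every round reuses the same data. The survivors of a round are no longer independent random walks, and a union bound over the possible sets of survivors is too crude. It controls the Euclidean norm of the refitted coefficients, whereas the next round depends on their individual sizes. It also gives no lower bound, since some sets of predictors are nearly orthogonal to the error. We work instead with the conditional law of the design given all previous rounds. This law is Gaussian apart from a polynomial factor whose degree in any one row or column is bounded.

\paragraph{Literature Review}

The closest work is LSG. The survey of Gao, Mei, Shi and Zhou (2026) and the discussion in Huang, Ing and Tsay (2025) both note that the theory of TAlasso is confined to a fixed number of predictors. Also in fixed dimension, Reichold and Schneider (2025) determine the smallest coefficients that one round of Alasso can detect. In growing dimension, Mendes (2011) and Smeekes and Wijler (2021) give sufficient conditions for consistent selection by a single adaptively penalized fit. Mei and Shi (2024) obtain convergence rates for LASSO with more unit root regressors than observations. Chen, Liao, Mei and Shi (2026) prove oracle properties for folded concave penalties under high-dimensional cointegration. These papers allow more general innovations than we do, but they do not study repeated selection. We know of no earlier consistency theorem for TAlasso in growing dimension, and of no lower bound on the number of its rounds.

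Repeated reweighting is an older idea; see B\"uhlmann and Meier (2008), Huang and Zhang (2012) and Zhang (2013). The theory there shows how later stages reduce the shrinkage of active coefficients. Our mechanism is different, and it operates even when no coefficient is active. It comes from the spectrum of an integrated process, which also explains spurious regressions (Phillips, 1998) and spurious factors (Onatski and Wang, 2021).

The proof borrows several ideas. Conditioning a Gaussian matrix on its products with earlier iterates is due to Bolthausen (2014) and Bayati and Montanari (2011). Celentano and Montanari (2021) condition on one penalized regression in order to analyze a second. Our polynomial factor is a Kac--Rice determinant (Aza\"\i s and Wschebor, 2009), and Zhou (2014) uses the optimality conditions of LASSO as a change of variables. We also adapt the leave-one-predictor-out argument of El Karoui et al.\ (2013).

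\paragraph{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[p]=\{1,\ldots,p\}$, and $e_j$ is the $j$-th unit vector. $P_V$ projects onto the space, or column space, $V$, and $P_V^\perp=I-P_V$. ``With probability approaching one'' is abbreviated wpa1. We write $a\lp b$ if $a\le(\log n)^Cb$ wpa1 for some constant $C$, and $a\approx b$ if $a\lp b\lp a$. For nonrandom sequences, $a\ll b$ means $(\log n)^Ca/b\to0$ for every $C$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

\bigskip
Section 2 treats a regression in which every predictor is irrelevant. Section 3 adds active predictors with mixed roots and derives the signal threshold. Section 4 concludes, and the Appendix contains the proofs.

\section{Repeated Adaptive LASSO with Unit Roots}

\subsection{Model}

We begin with an unpredictable outcome $y=u\in\mathbb R^n$ and an $n\times p$ matrix $X=(x_1,\ldots,x_p)$ of candidate predictors.

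\begin{assumption}\label{a1}
The vectors $u\sim N(0,I_n)$ and $x_1,\ldots,x_p\sim N(0,K)$ are independent, and $1\ll p\ll n$. For a constant $d>1/2$, the $l$-th largest eigenvalue of $K$ is $\asymp l^{-2d}$, uniformly in $l\le n$.
\end{assumption}

The procedure below selects the same variables if a predictor is rescaled, so the normalization of $K$ is harmless. The constant $d$ plays the role of the order of integration.

\begin{example}
Let $\mathsf L$ be the $n\times n$ lag matrix and $S=(I-\mathsf L)^{-1}$. A Gaussian random walk divided by $n$ has $K=SS'/n^2$. The singular values of $S$ are $[2\sin\frac{(2l-1)\pi}{4n+2}]^{-1}\asymp n/l$, so $d=1$.

A local unit root replaces $S$ by $S_c=(I-(1+c/n)\mathsf L)^{-1}$. We have $S_c=S(I+c\mathsf LS_c/n)$ and $S=S_c(I-c\mathsf LS/n)$, and the factors in parentheses have bounded norms. Again $d=1$.

An I($d$) process with integer $d$ is also covered. Indeed $(S^{-d})'S^{-d}$ differs from $((S^{-1})'S^{-1})^d$ by a matrix of bounded rank, and the singular values of $S^d$ lie in $[2^{-d},n^d]$. By interlacing they are $\asymp(n/l)^d$.
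\end{example}

\subsection{Repeated Adaptive LASSO}

Let $W$ be the matrix of all candidates; for now $W=X$. Let $\widehat M_0$ index all its columns. Round $t$ computes the OLS coefficients $\widehat b^{(t)}$ of $y$ on the columns in $\widehat M_{t-1}$, and then
\begin{equation}\label{alasso}
\widehat\theta^{(t)}=\arg\min_{\supp(\theta)\subseteq\widehat M_{t-1}}\bigg\{\|y-W\theta\|^2+\lambda_t\sum_{j\in\widehat M_{t-1}}\frac{|\theta_j|}{|\widehat b^{(t)}_j|}\bigg\},\qquad\widehat M_t=\supp(\widehat\theta^{(t)}).
\end{equation}
A variable with $\widehat b_j^{(t)}=0$ is dropped. Round 1 is Alasso and round 2 is TAlasso, with the weight exponent $\gamma=1$ that LSG recommend. We fix a number of rounds $T$ and nonrandom $\lambda_1,\ldots,\lambda_T\gg1$. Let $F_t$ be the number of columns of $X$ in $\widehat M_t$, and define
\begin{equation}\label{kt}
k_0=p,\qquad k_t=p\,(\lambda_1\cdots\lambda_t)^{-2/(2d-1)}.
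\end{equation}

\begin{theorem}\label{t1}
Suppose that $y=u$ and Assumption \ref{a1} holds. For each $t\le T$:
\begin{enumerate}
\item If $k_t\gg1$, then $F_t\approx k_t$.
\item If $k_t\ll1$, then $P(F_t=0)\to1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
In Theorem \ref{t1}, let $p=n^{\nu+o(1)}$ and $\lambda_t=n^{a+o(1)}$ for all $t$, where $0<\nu<1$ and $a>0$. If $(d-1/2)\nu/a$ is not an integer, then wpa1 the first round that selects the true model is round $\lceil(d-1/2)\nu/a\rceil$.
\end{corollary}

For instance, take $p=n^{1/2}$ random walks and $\lambda=n^{1/10}$. Alasso keeps about $n^{3/10}$ of them, TAlasso keeps about $n^{1/10}$, and the third round keeps none.

The following heuristic explains (\ref{kt}). Let
\[
\rho(k)=k^{1/2-d}.
\]
A set of $k$ independent trends roughly spans the $k$ leading eigenvectors of $K$. After they are projected out, a further trend has norm about $(\sum_{l>k}l^{-2d})^{1/2}\asymp\rho(k)$. OLS coefficients in a regression on $k$ trends are therefore of order $1/\rho(k)$, and the penalty weights are of order $\lambda\rho(k)$. Once Alasso has admitted $k'$ trends, the inner product of another trend with the residual is of order $\rho(k')$. Variables stop entering when $\rho(k')=\lambda\rho(k)$, which is (\ref{kt}). The proof must show that this reasoning survives the earlier rounds of selection.

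\begin{remark}
Persistence is essential. If the columns of $X$ are Gaussian white noise and $p\ll n$, then $\max_j|\widehat b_j^{(1)}|\lp n^{-1/2}$ and $\max_j|x_j'u|\lp n^{1/2}$. Zero then solves (\ref{alasso}) in the first round wpa1, for any $\lambda_1\gg1$.
\end{remark}

\section{Repeated Adaptive LASSO with Mixed Roots}

\subsection{Model}

We now add a fixed number $s$ of active predictors:
\[
y=Z\alpha+u,\qquad W=(Z,X).
\]
The researcher does not know the set $M^*$ of columns that belong to $Z=(z_1,\ldots,z_s)$. These columns may be stationary, persistent or cointegrated in any combination. We take $Z$ to be independent of $(X,u)$, and condition on it. Let $\tilde z_j$ be the $j$-th column of $Z(Z'Z)^{-1}$, and put
\[
\sigma_j=\|\tilde z_j\|,\qquad\omega_j=\|K^{1/2}\tilde z_j\|,\qquad\tau=\min_j\frac{|\alpha_j|}{\sigma_j},\qquad\bar\tau=\min_j|\alpha_j|\,\|z_j\|.
\]
Here $\sigma_j$ is the $j$-th standard error of the oracle estimator $\widehat\alpha^{\rm ora}=(Z'Z)^{-1}Z'y$, so $\tau$ is the smallest population $t$-statistic. Always $\tau\le\bar\tau$, with equality when $s=1$.

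\begin{assumption}\label{a2}
$Z$ has full column rank, and $|\alpha_j|\gg\sigma_j+\omega_jp^{d+1/2}$ for each $j\le s$.
\end{assumption}

\begin{remark}\label{r2}
Let $z$ be a single mean-zero stationary ergodic predictor with bounded spectral density. Then $z'Kz=O_p(\mathrm{tr}\,K)=O_p(1)$, so $\omega_1=O_p(1/n)$, while $\sigma_1$ is of order $n^{-1/2}$. For $p\le n^{1/(2d+1)}$, Assumption \ref{a2} reduces to $\tau\gg1$.

In the mixed root system of LSG one also has $\omega_j=O_p(1/n)$. After their rotation, $K^{1/2}$ maps the stationary columns to vectors of norm $O_p(1)$ and the persistent columns to vectors of norm $O_p(n)$. The corresponding rows of the inverse Gram matrix are $O_p(n^{-1})$ and $O_p(n^{-2})$. Their coefficients, which are constant on stationary and cointegrated predictors and of order $n^{-\delta}$ on the others, are thus allowed when $p^{d+1/2}\ll n^{1-\delta}$.
\end{remark}

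\subsection{Variable Selection}

Let $\mathcal S_t=\{M^*\subseteq\widehat M_t\}$ be the event that all active predictors survive $t$ rounds. Let $\widehat\alpha^{(t)}$ be the part of $\widehat\theta^{(t)}$ attached to $Z$.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and let $t\le T$.
\begin{enumerate}
\item Too few rounds: if $k_t\gg1$, there is a constant $C$ such that wpa1 either $\mathcal S_t$ fails or $k_t(\log n)^{-C}\le F_t\le k_t(\log n)^C$. In particular, $P(\widehat M_t=M^*)\to0$.
\item Survival: if $\max_{t'\le t}\lambda_{t'}/\tau^2\to0$, then $P(\mathcal S_t)\to1$.
\item Oracle property: if the condition in (b) holds and $k_t\ll1$, then $P(\widehat M_t=M^*)\to1$. If also $\lambda_t/\tau\to0$, then $\|Z(\widehat\alpha^{(t)}-\widehat\alpha^{\rm ora})\|\to0$ in probability.
\end{enumerate}
\end{theorem}

The last conclusion says that every linear combination of $\widehat\alpha^{(t)}$ differs from its oracle counterpart by a vanishing fraction of a standard error. With $t=2$ and $d=1$, this extends the oracle property of TAlasso to growing $p$ under the condition $\lambda_1\lambda_2\gg\sqrt p$. By (a), that condition cannot be relaxed beyond logarithmic factors.

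\subsection{Weak Signals}

Removal of the trends depends on the product of the tuning parameters. Survival of the signals depends on their maximum. This difference is the reason that additional rounds help.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold with $s\ge1$, and let $\tau_T^*=p^{(2d-1)/(4T)}$.
\begin{enumerate}
\item If $\tau\gg\tau^*_T$, then the choice $\lambda_1=\cdots=\lambda_T=\tau\tau_T^*$ gives $P(\widehat M_T=M^*)\to1$.
\item If $\bar\tau\ll\tau_T^*$, then $P(\widehat M_T=M^*)\to0$ for every choice of $\lambda_1,\ldots,\lambda_T\gg1$.
\end{enumerate}
\end{theorem}

\begin{example}
Hide one stationary predictor, as in Remark \ref{r2}, among $p\le n^{1/3}$ random walks. Then $\tau=\bar\tau$ is of order $\sqrt n|\alpha_1|$. The threshold for $|\alpha_1|$ is $p^{1/4}/\sqrt n$ for Alasso, $p^{1/8}/\sqrt n$ for TAlasso, and $p^{1/12}/\sqrt n$ for three rounds. For every $T$ there are coefficients at which $T+1$ rounds succeed and $T$ rounds fail under every tuning considered here.
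\end{example}

\begin{remark}
The threshold belongs to the procedure, and is not a limit on all methods. Given $W$, the variance of the full OLS coefficient of $z_j$ is $\sigma_j^2+\tilde z_j'X(X'P_Z^\perp X)^{-1}X'\tilde z_j$. By (\ref{re2}) below, this is $\lp\sigma_j^2+\omega_j^2p^{2d}$. Under our assumptions, keeping the variables whose $t$-statistics exceed $\log n$ in absolute value is therefore consistent. Theorem \ref{t3} shows that every fixed number of rounds loses a power of $p$ against this benchmark.
\end{remark}

\section{Conclusion}

Cointegration is not the only reason to repeat Alasso. A large set of independent trends is nearly collinear at many scales. Each round divides the number of surviving trends by $\lambda^{2/(2d-1)}$, and this rate determines both the number of rounds and the weakest signal that can be selected.

Our proof uses Gaussian, independent and strictly exogenous irrelevant predictors. It does not cover cointegration among those predictors, data-driven tuning, or tuning parameters of logarithmic size. We have also not identified the logarithmic factors, which may matter at the sample sizes met in practice.

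\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Technical Appendix}

We work in the model of Section 3. Section 2 is the case $s=0$.

\subsection{A Recursion for the Inactive Coefficients}

Take a singular value decomposition $P_Z^\perp K^{1/2}=O_1DO_2'$, with diagonal entries $D_1\ge\cdots\ge D_n$. By interlacing, $D_l\asymp l^{-d}$ for $l\le n-s$. Write $X=K^{1/2}O_2G$, where $G=(g_1,\ldots,g_p)$ has iid $N(0,1)$ entries. Put
\[
\tilde X=O_1'P_Z^\perp X=DG,\qquad\tilde u=O_1'P_Z^\perp u,\qquad\bar\alpha_j(v)=\alpha_j+\tilde z_j'(u-Xv).
\]
The first $n-s$ entries of $\tilde u$ are iid $N(0,1)$, and $\tilde X$ has full column rank almost surely.

Fix signs $\epsilon\in\{-1,1\}^{T\times s}$. Fix also smooth functions $0<\chi_j\le4/|\alpha_j|$ with $\chi_j(x)=1/|x|$ for $|x-\alpha_j|\le|\alpha_j|/2$. We define $v_1,\ldots,v_{2T}\in\mathbb R^p$. Odd steps correspond to OLS and even steps to Alasso.

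Let $A_1=[p]$ and $A_i=\supp(v_{i-1})$ for $i>1$. For odd $i$, let $w_i=0$ and $\zeta_i=0$. For $i=2t$, let
\[
w_{ij}=\frac{\lambda_t}{2|v_{i-1,j}|}\quad(j\in A_i),\qquad\psi_{tj}=\frac{\epsilon_{tj}\lambda_t}{2}\chi_j(\bar\alpha_j(v_{i-1}))\quad(j\le s),\qquad\zeta_i=O_2'K^{1/2}\sum_{j\le s}\psi_{tj}\tilde z_j.
\]
Let $v_i$ minimize
\begin{equation}\label{crit}
\tfrac12\|\tilde u-\tilde Xv\|^2-\zeta_i'Gv+\sum_{j\in A_i}w_{ij}|v_j|
\end{equation}
over $v$ supported on $A_i$. With $\ell_i=D(\tilde u-\tilde Xv_i)+\zeta_i$ and $h_i=G'\ell_i$, the Karush--Kuhn--Tucker (KKT) conditions are
\begin{equation}\label{kkt}
h_{ij}\in w_{ij}\,\partial|v_{ij}|,\qquad j\in A_i.
\end{equation}
Let $B_i=A_i$ for odd $i$ and $B_i=\supp(v_i)$ for even $i$. Then $B_i\subseteq A_i\subseteq B_{i-1}$.

The \emph{scale} of step $i$ is $\kappa_i=k_{\lfloor i/2\rfloor}$, and we write $\rho_i=\rho(\kappa_i)$. Thus $\rho_{2t}=\lambda_t\rho_{2t-1}$. The vector $\zeta_i$ lies in a fixed $s$-dimensional space $\mathcal Z$, and given $u$ it is a smooth function of $Gv_{i-1}$. By Assumption \ref{a2},
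\begin{equation}\label{zeta}
\|\zeta_{2t}\|\le2\lambda_t\sum_j\omega_j/|\alpha_j|\ll\rho_{2t}.
\end{equation}

\begin{proposition}\label{p1}
If $k_t\gg1$, then $|\supp(v_{2t})|\approx k_t$. If $k_t\ll1$, then $v_{2t}=0$ wpa1. In all cases $\max_{i\le2T}\|v_i\|_1\lp p^{d+1/2}$.
\end{proposition}

Sections A.2--A.4 prove this proposition. \emph{In those sections we drop the tildes, so that $X=DG$.}

\subsection{Uniform Bounds}

A subscript $B$ selects columns. A superscript such as $\le m$, $>m$ or an interval $I$ keeps the indicated rows and sets the others to zero. Let $\mathbb R^{\le m}$ be the span of the first $m$ unit vectors of $\mathbb R^n$. Note that $\rho(m)\asymp\sqrt mD_m$.

We use the following standard fact (Davidson and Szarek, 2001). For an $N\times m$ standard Gaussian matrix with $N\ge m$, each of the bounds $\sigma_{\max}\le\sqrt N+\sqrt m+x$ and $\sigma_{\min}\ge\sqrt N-\sqrt m-x$ fails with probability at most $e^{-x^2/2}$.

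\begin{lemma}\label{l1}
Wpa1, $\|u^{(m,2m]}\|^2\ge m/2$ for all $\log^2n\le m\le n/4$. Moreover, uniformly over $1\le m\le n/4$, intervals $I$, sets $B\subseteq[p]$, $v\in\mathbb R^p$ and $\zeta\in\mathcal Z$,
\begin{gather}
\|u\|_\infty\lp1,\qquad\|G'(Du)^I\|_\infty\lp\Big(\sum_{l\in I}D_l^2\Big)^{1/2},\qquad\|G'\zeta^I\|_\infty\lp\|\zeta\|,\label{dev}\\
\|G_B^{\le m}\|\lp\sqrt{m+|B|},\qquad\|X_B^{>m}\|\lp\rho(m)\sqrt{1+|B|/m},\label{op}\\
\|v\|\lp\|Xv\|/\rho(m)+\|v\|_1/\sqrt m,\label{re}\\
|u'Xv|\lp\sqrt m\,\|Xv\|+\rho(m)\|v\|_1.\label{noise}
\end{gather}
\end{lemma}

\begin{proof}
The first claim and (\ref{dev}) follow from chi-square and Gaussian tail bounds and a union bound, using an orthonormal basis of $\mathcal Z$. The singular value bound and a union bound give $\|G_B^I\|\lp\sqrt{|I|+|B|}$ for all $I$ and $B$. Summing over the blocks $I=(2^am,2^{a+1}m]$ gives (\ref{op}), since $d>1/2$.

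By Raskutti, Wainwright and Yu (2010, Theorem 1), $\|G^{\le m}v\|\ge\sqrt m\|v\|/4-9\sqrt{\log p}\,\|v\|_1$ for all $v$, with probability at least $1-c'e^{-cm}$. As in Mei and Shi (2024), we combine such a bound with $\|Xv\|\ge D_m\|G^{\le m}v\|$. This gives (\ref{re}) for $m\ge\log^2n$; for smaller $m$ it is trivial. Finally, (\ref{noise}) follows from (\ref{dev}) on splitting the rows at $m$.
\end{proof}

The logarithmic factors in Lemma \ref{l1} do not depend on $m$. The phrase ``take $m\approx k$ large (small) enough'' will mean that $m$ is $k(\log n)^{C}$ (respectively $k(\log n)^{-C}$), rounded, with a sufficiently large constant $C$. Since $k\le p\ll n$, we always have $m\le n/4$ eventually.

We record two consequences, for nonrandom $1\le k\le p$. First, if $|N|\lp k$, take $m\approx k$ large enough in (\ref{re}) to absorb $\|v_N\|_1\le\sqrt{|N|}\,\|v\|$. This gives
\begin{equation}\label{re2}
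\|v\|\lp\|Xv\|/\rho(k)+\|v_{N^c}\|_1/\sqrt k.
\end{equation}
Second, let $\ell=D(u-Xv)+\zeta$, where $\|Xv\|^2\lp k$, $\zeta\in\mathcal Z$ and $\|\zeta\|\lp\rho(k)$. Applying (\ref{dev}) and (\ref{op}) to the three terms of $\ell$ gives, for $m\gp k$,
\begin{equation}\label{high}
\|\ell^{>m}\|\lp\rho(m)+\|\zeta\|,\qquad\|G_B'\ell^{>m}\|\lp\rho(k)\sqrt{k+|B|}.
\end{equation}
With $m=\lceil k\rceil$ it follows that
\begin{equation}\label{split}
\|G_B'\ell\|\lp(\|\ell\|+\rho(k))\sqrt{k+|B|}.
\end{equation}

\subsection{The Design after Selection}

Let $\mathcal F_i$ be generated by $u$ and $(v_q,Gv_q,h_q)_{q\le i}$. It determines $\ell_1,\ldots,\ell_i$, as well as $A_{i+1}$, $w_{i+1}$ and $\zeta_{i+1}$. Put
\[
R_i=\mathrm{span}(v_1,\ldots,v_i),\qquad L_i=\mathrm{span}(\ell_1,\ldots,\ell_i),\qquad\Pi(E)=P_{L_i}^\perp EP_{R_i}^\perp.
\]
Let $\Omega_i$ be the event that $R_i$ and $L_i$ both have dimension $i$. We allow $i=0$, with $R_0$ and $L_0$ trivial. Let $\Gamma$ be a copy of $G$ independent of everything else.

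\begin{lemma}\label{l2}
Let $\mathcal E$ be an $\mathcal F_i$-measurable subspace of the range of $\Pi$, all of whose elements have rank at most $m$. Let $G^\sharp=G+P_{\mathcal E}(\Gamma-G)$. Let $\mathcal B$ be an $\mathcal F_i$-measurable set of matrices that is empty off $\Omega_i$. If $P(G^\sharp\in\mathcal B\mid G,u)\le\varepsilon$ almost surely, then
\[
P(G\in\mathcal B)\le9^{im}\sqrt\varepsilon.
\]
\end{lemma}

\begin{proof}
Define the polynomial $\Lambda(G)=\prod_{q\le i}\det(X_{B_q}'X_{B_q})$. We first show that on $\Omega_i$, the law of $G$ given $\mathcal F_i$ has density proportional to $\Lambda$ with respect to the standard Gaussian law on the affine space $G+\mathrm{range}(\Pi)$.

Fix $u$ and the sign vectors $\varsigma_q\in\{-1,0,1\}^p$ of $v_1,\ldots,v_i$. This fixes the sets $B_q$. Let $\mathcal C$ be the set of $G$ for which $DG$ has full rank, these signs occur and $\Omega_i$ holds. Regard $\vartheta=(v_1,\ldots,v_i)\in\prod_q\mathbb R^{B_q}$ as a free variable. Define $w_q$ and $\ell_q$ from $(\vartheta,G)$ by the formulas of Section A.1, and let
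\[
\Psi(\vartheta,G)=\big(g_j'\ell_q-w_{qj}\varsigma_{qj}\big)_{q\le i,\ j\in B_q}.
\]
The derivative $\partial\Psi/\partial\vartheta$ is block triangular with diagonal blocks $-X_{B_q}'X_{B_q}$. Its determinant therefore has modulus $\Lambda(G)$. Let $\mathcal O\supseteq\mathcal C$ be the open set of $G$ for which $DG$ has full rank, the recursive solution $\vartheta(G)$ of $\Psi=0$ is defined, and the resulting $R_i$ and $L_i$ have dimension $i$.

For $G\in\mathcal O$ consider the swap
\[
(G,\Gamma)\mapsto(G^*,\Gamma^*)=\big(G+\Pi(\Gamma-G),\ \Gamma+\Pi(G-\Gamma)\big).
\]
The matrix $DG^*$ has full rank for almost every $\Gamma$, because it does at $\Gamma=G$. We restrict attention to such pairs. The swap leaves every $Gv_q$, $\ell_q$ and $G'\ell_q$ unchanged. It is therefore a smooth involution that preserves $\vartheta(G)$ and $\Pi$. By (\ref{kkt}) it preserves membership in $\mathcal C$. It also preserves the joint Gaussian density.

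To find its Jacobian, let $\vartheta$ be free again, and define
\[
\Phi(\vartheta,G,\Gamma)=(\vartheta,G^*,\Gamma^*),\qquad\Xi(\vartheta,G,\Gamma)=(\Psi(\vartheta,G),G,\Gamma).
\]
The map $\Phi$ fixes $(\vartheta,GP_{R_i},\Gamma P_{R_i})$. It acts on the remaining coordinates by an orthogonal map that depends only on the fixed ones. Hence its Jacobian has modulus one. It also preserves $\Psi$. Locally, then, $\Xi\circ\Phi\circ\Xi^{-1}$ fixes its first argument and has Jacobian of modulus $\Lambda(G^*)/\Lambda(G)$. Its restriction to first argument zero is the swap, which thus has the same Jacobian. For measurable $F\ge0$, a change of variables gives
\[
E[1_{\mathcal C}(G)F(G,G^*)]=E[1_{\mathcal C}(G)F(G^*,G)\Lambda(G^*)/\Lambda(G)].
\]
Given $G$, the matrix $G^*$ is standard Gaussian on $G+\mathrm{range}(\Pi)$, a space determined by $\mathcal F_i$. So $\bar\Lambda=E[\Lambda(G^*)\mid G]$ is $\mathcal F_i$-measurable and invariant under the swap. Taking $F(G,G^*)=F_0(G)\Lambda(G^*)/\bar\Lambda$ yields
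\[
E[1_{\mathcal C}(G)F_0(G)]=E[1_{\mathcal C}(G)F_0(G^*)\Lambda(G^*)/\bar\Lambda].
\]
Since $G$ and $G^*$ generate the same $\mathcal F_i$-data, this is the asserted conditional law.

Now condition also on the component of $G$ orthogonal to $\mathcal E$. Along $\mathcal E$, every minor of $X$ is a polynomial of degree at most $m$, by the rank condition. By the Cauchy--Binet formula, $\Lambda$ has degree at most $2im$. A polynomial $Q$ of degree $r$ in Gaussian variables satisfies $\|Q\|_{L^4}\le3^{r/2}\|Q\|_{L^2}$ (Janson, 1997, Theorem 5.10). H\"older's inequality then gives $\|Q\|_{L^2}\le3^r\|Q\|_{L^1}$. The conditional density thus has $L^2$ norm at most $9^{im}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We shall twice take an $\mathcal F_i$-measurable subspace $U\subseteq\mathbb R^n$ and let $\mathcal E$ consist of the matrices in the range of $\Pi$ whose columns lie in $P_{L_i}^\perp U$. Their ranks are at most $\dim U$. For every $x\in U$,
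\begin{equation}\label{resample}
(G^\sharp)'x-\Gamma'P_{L_i}^\perp x\in Y_i:=G'L_i+R_i.
\end{equation}
The space $Y_i$ is $\mathcal F_i$-measurable and has dimension at most $2i$.

\subsection{The Induction}

Let $\mathrm H(i)$ be the statement that (H1)--(H4) hold for all $q\le i$:
\begin{itemize}
\item[(H1)] $|B_q|\lp\kappa_q$, $\ \|Xv_q\|^2\lp\kappa_q$, $\ \|v_q\|_\infty\lp1/\rho_q$, and $\|v_q\|_1\gp\kappa_q/\rho_q$.
\item[(H2)] $\|\ell_q\|\lp\rho_q$ and $\max_{j\in B_q}|h_{qj}|\lp\rho_q$.
\item[(H3)] $\mathrm{dist}(v_q,R_{q-1})\gp\sqrt{\kappa_q}/\rho_q$.
\item[(H4)] For some nonrandom $m_q\approx\kappa_q$, $\ \big\|\sum_{q'\le q}c_{q'}\ell_{q'}^{>m_q}/\rho_{q'}\big\|\gp\|c\|$ uniformly in $c\in\mathbb R^q$.
\end{itemize}
The statement $\mathrm H(0)$ is empty, and we put $m_0=p$. Define $J_0=[p]$ and
\[
J_q=\{j:|v_{qj}|\ge\|v_q\|_1/(2|B_q|)\}.
\]
By Cauchy--Schwarz, $|J_q|\ge\|v_q\|_1^2/(4\|v_q\|^2)$. So if $|B_q|\lp\kappa_q$, $\|v_q\|_1\gp\kappa_q/\rho_q$ and $\|v_q\|\lp\sqrt{\kappa_q}/\rho_q$, then
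\begin{equation}\label{large}
|J_q|\approx\kappa_q,\qquad\min_{j\in J_q}|v_{qj}|\gp1/\rho_q.
\end{equation}

\begin{lemma}\label{l3}
Let $\kappa_i\gg1$.
\begin{enumerate}
\item Under $\mathrm H(i)$, $P_{R_i}e_j=\sum_{q\le i}a_{qj}v_q$ with $\max_j|a_{qj}|\lp\rho_q/\kappa_q$. The entries of $P_{R_i}$ are uniformly $\lp1/\kappa_i$ in modulus.
\item Suppose that $\Omega_i$ holds wpa1, (H4) holds at $q=i$, and $|J_i|\gp\kappa_i$. Then there is a nonrandom $m\approx\kappa_i$ such that
\[
\|G_{J}'x\|\gp\sqrt{\kappa_i}\,\|x\|
\]
uniformly over $x\in\mathbb R^{\le m}$ and $J\subseteq J_i$ with $|J_i\setminus J|\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The numbers $a_{qj}\kappa_q/\rho_q$ solve a linear system with matrix $(\rho_{q'}\rho_qv_{q'}'v_q/\kappa_q)_{q',q}$ and right side $(\rho_{q'}v_{q'j})_{q'}$. By (H1), all these entries are $\lp1$ in modulus. The determinant is $\prod_q\rho_q^2\,\mathrm{dist}(v_q,R_{q-1})^2/\kappa_q\gp1$. Cramer's rule gives the first claim, and (H1) then gives the second.

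(b) Choose a nonrandom $\underline k\approx\kappa_i$ with $|J_i|\ge\underline k$ wpa1, and let $m=\lfloor\min(m_i,\underline k/\log^2n)\rfloor$. For $x\in\mathbb R^{\le m}$ and $z\in L_i$, (H4) and (H2) give $\|z\|\lp\|z^{>m}\|\le\|x-z\|$. Here only the bounds $\|\ell_q\|\lp\rho_q$, $q\le i$, of (H2) are used, and we include them among the hypotheses of (b). Hence $\|P_{L_i}^\perp x\|\gp\|x\|$.

Use (\ref{resample}) with $U=\mathbb R^{\le m}$, on the event $\Omega_i\cap\{|J_i|\ge\underline k\}$. For a given $J$, project in $\mathbb R^J$ orthogonally to the restriction of $Y_i$. What remains is a standard Gaussian matrix, with at least $\underline k-m-2i$ rows and at most $m$ columns, applied to $P_{L_i}^\perp x$. Its least singular value exceeds $\sqrt{\underline k}/2$ except with probability $e^{-\underline k/32}$. There are at most $(p+1)^m$ sets $J$. By Lemma \ref{l2}, the inequality $\|G_J'x\|\ge\sqrt{\underline k}\,\|P_{L_i}^\perp x\|/2$ fails for some $(J,x)$ with probability at most $9^{im}(p+1)^{m/2}e^{-\underline k/64}+o(1)\to0$.
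\end{proof}

\begin{lemma}\label{l4}
If $\kappa_i\gg1$, then $\mathrm H(i-1)$ implies $\mathrm H(i)$.
\end{lemma}

\begin{proof}
Write $k=\kappa_i$, $k_-=\kappa_{i-1}$, $\rho=\rho_i$, $R=R_{i-1}$ and $L=L_{i-1}$. Drop the index $i$ from $A,B,w,\zeta,v,\ell,h$, and put $r=u-Xv$. If $i$ is odd, then $k=k_-$ and $|A|\lp k$. If $i$ is even, then $k\ll k_-$, and (H1) gives $w_{\min}:=\min_{j\in A}w_j\gp\rho$. In both cases $J_{i-1}\subseteq A$, and $w_j\lp\rho$ on $J_{i-1}$ by (\ref{large}).

For $j\in A$ let $f_j=P_R^\perp e_j$. Let $v^{(j)}$ minimize (\ref{crit}) \emph{with the penalty on coordinate $j$ removed}, over vectors supported on $A$ and orthogonal to $f_j$. Define $\ell^{(j)}$ and $h^{(j)}$ from $v^{(j)}$ as before. There is a Lagrange multiplier $\mu_j$ such that $\xi^{(j)}=h^{(j)}-\mu_jf_j$ satisfies
\begin{equation}\label{kkt2}
\xi^{(j)}_j=0,\qquad\xi_{j'}^{(j)}\in w_{j'}\,\partial|v_{j'}^{(j)}|\quad(j'\in A\setminus\{j\}).
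\end{equation}
By Lemma \ref{l3}(a), $e_j'f_j\ge1/2$ wpa1. Hence
\begin{equation}\label{loo}
|\mu_j|\le2|h_j^{(j)}|,\qquad|v_j^{(j)}|=|e_j'P_Rv^{(j)}|\lp\|v^{(j)}\|_1/k_-.
\end{equation}
All bounds below are uniform in $j$.

\medskip\noindent\emph{Step 1. Each $x\in\{v\}\cup\{v^{(j)}:j\in A\}$ satisfies}
\begin{equation}\label{apriori}
\|Xx\|^2\lp k,\qquad\|x\|_1\lp k/\rho,\qquad\|x\|\lp\sqrt k/\rho.
\end{equation}
Compare the criterion at $x$ with its value at zero. For odd $i$, (\ref{re2}) with $N=A$ gives $\|x\|_1\lp\sqrt k\|Xx\|/\rho$. Then (\ref{noise}) gives $\|Xx\|^2\le2u'Xx\lp\sqrt k\|Xx\|$.

For even $i$, the penalty is at least $w_{\min}\|x\|_1/2$ wpa1, by (\ref{loo}). Thus
\[
\|Xx\|^2+w_{\min}\|x\|_1\lp\sqrt m\,\|Xx\|+(\rho(m)+\|\zeta\|)\|x\|_1.
\]
By (\ref{zeta}), the last term is absorbed on the left when $m\approx k$ is large enough. This proves the first two bounds in both cases, and (\ref{re}) gives the third.

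\medskip\noindent\emph{Step 2. The low frequencies are fitted.}
Apply Lemma \ref{l3}(b) at stage $i-1$, with $J=J_{i-1}$, to $\ell^{\le m}$. Bound the contribution of $\ell^{>m}$ by (\ref{high}). This gives $\|\ell\|\lp\rho+\|h_{J_{i-1}}\|/\sqrt{k_-}$, and likewise for $\ell^{(j)}$. By (\ref{kkt}) and (\ref{kkt2}),
\begin{equation}\label{ell}
\|\ell\|\lp\rho,\qquad\|\ell^{(j)}\|\lp\rho+|\mu_j|/\sqrt{k_-}.
\end{equation}
In particular $\|Dr\|\lp\rho$. Therefore, uniformly in $m\le k$,
\begin{equation}\label{low}
\|r^{\le2m}\|\lp\sqrt m\,(m/k)^{d-1/2}.
\end{equation}
For $m\approx k$ small enough, the left side is at most $\sqrt m/4$ wpa1. With $I=(m,2m]$, Lemma \ref{l1} then gives
\begin{equation}\label{lowband}
\|(Xv)^I\|\ge\sqrt m/4,\qquad u'(Xv)^I\ge m/4.
\end{equation}
By (\ref{dev}), $u'(Xv)^I\lp\rho(m)\|v\|_1$. Hence $\|v\|_1\gp k/\rho$.

\medskip\noindent\emph{Step 3. Proof of (H4).}
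Call a step $q\le i$ \emph{new} if $\kappa_q=k$, and \emph{old} otherwise. If $i$ is even or $i=1$, the only new step is $i$. Otherwise the new steps are $i-1$ and $i$. We first show that for some $m\approx k$,
\begin{equation}\label{newleft}
\Big\|\sum_{q\text{ new}}c_q\ell_q^{>m}\Big\|\gp\rho\,\|c\|.
\end{equation}
For $M\approx k$ large enough, wpa1
\begin{equation}\label{highband}
\|r^{(M,2M]}\|\ge\sqrt{M/2}-\|Xv\|\ge\sqrt M/2.
\end{equation}
Together with (\ref{zeta}), this proves (\ref{newleft}) when there is one new step.

Suppose there are two. Put $\theta=v_{i-1}$ and $\phi=X(v-\theta)$, so that $Dr=\ell$ and $D\phi=\ell_{i-1}-\ell-\zeta_{i-1}$. The OLS residual $r$ is orthogonal to $X\theta$. By (\ref{kkt}) and (H1),
\[
(X\theta)'\phi+\theta'G'\zeta_{i-1}=\theta'h_{i-1}=\sum_jw_{i-1,j}|\theta_j|\gp k.
\]
The second term on the left is negligible by (\ref{zeta}) and (\ref{dev}). Hence $\|\phi\|\approx\sqrt k$.

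Since $\|D\phi\|\lp\rho$, the bound (\ref{low}) also holds for $\phi$. For $M\ge k$, (\ref{op}) gives $\|\phi^{>M}\|\lp\rho(M)\|v-\theta\|\lp\sqrt k\,(k/M)^{d-1/2}$. So there is an interval $I_0=(m,M_0]$, with $m\approx M_0\approx k$, on which
\begin{equation}\label{window}
\|\phi^{I_0}\|\gp\sqrt k.
\end{equation}
Let $x=D(c_1\phi+c_2r)$. Restrict $x$ first to $I_0$, and then to $(M,2M]$ with $M\ge M_0$ as in (\ref{highband}). We obtain
\[
|c_1|\lp\|x^{>m}\|/\rho+|c_2|,\qquad|c_2|\lp\|x^{>m}\|/\rho(M)+\sqrt{k/M}\,|c_1|,
\]
with logarithmic factors that do not depend on $M$. Taking $M\approx k$ large enough gives $\|x^{>m}\|\gp\rho\|c\|$. By (\ref{zeta}) this proves (\ref{newleft}).

If there are old steps, let $o$ be the last one, so that $m_o\approx\kappa_o\gg k$. Write $x=\sum_{q\le i}c_q\ell_q/\rho_q$. By (H4) at $o$ and (\ref{high}),
\[
\|c_{\rm old}\|\lp\|x^{>m_o}\|+\varepsilon_n\|c_{\rm new}\|\qquad\text{for some }\varepsilon_n\ll1.
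\]
By (\ref{newleft}) and (H2), $\|c_{\rm new}\|\lp\|x^{>m}\|+\|c_{\rm old}\|$. These two inequalities give (H4) with $m_i=m$.

\medskip\noindent\emph{Step 4. Few constraints are nearly binding.}
For odd $i$, put $N=A$ and $\eta=\rho$. For even $i$, we show that there is a nonrandom $\eta\approx\rho$ such that
\begin{equation}\label{near}
N=\{j\in A:|h_j|>w_j-\eta\}\quad\text{satisfies}\quad|N|\lp k.
\end{equation}
In both cases $B\subseteq N$, so this gives $|B|\lp k$.

By Step 3 there is a nonrandom $\underline\rho\approx\rho$ with $\|P_L^\perp\ell\|\ge2\underline\rho$ wpa1. Let $\eta=\underline\rho/\log n$ and $\ell^\circ=\ell+(DXv)^{>M}$. Then $\ell^\circ$ belongs to the $\mathcal F_{i-1}$-measurable space
\[
U=\mathbb R^{\le M}+\mathrm{span}(Du+\zeta).
\]
We have $\|\ell^\circ-\ell\|\lp D_M\sqrt k$. By (\ref{op}), any $M$ entries of $G'(\ell^\circ-\ell)$ have Euclidean norm $\lp\rho(M)\sqrt k$. Take $M\approx k$ large enough. Then wpa1 $\|P_L^\perp\ell^\circ\|\ge\underline\rho$, $\|\ell^\circ\|\le n$, and at most $M$ entries of $G'(\ell^\circ-\ell)$ exceed $\eta$ in modulus.

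For $z\in\mathbb R^p$ let $\mathcal N(z,b)=\#\{j\in A:|z_j|>w_j+b\}$. Since $|h_j|\le w_j$ on $A$,
\[
\mathcal N(G'\ell^\circ,\eta)\le M,\qquad|N|\le M+\mathcal N(G'\ell^\circ,-2\eta).
\]
It therefore suffices to show that wpa1
\begin{equation}\label{count}
\mathcal N(G'x,-2\eta)\le C\,\mathcal N(G'x,\eta)+CM\log^2n
\end{equation}
for all $x\in U$ with $\|x\|\le n$ and $\|P_L^\perp x\|\ge\underline\rho$.

Let $\bar\Phi$ be the standard normal upper tail. For all real $b$,
\[
\bar\Phi(b-5/\log n)\le C\bar\Phi(b)+1/n.
\]
For $b\le2\sqrt{\log n}$ this holds because the normal hazard rate at $b$ is at most $\max(b,0)+1$. For larger $b$ the left side is below $1/n$.

Fix $a\in P_L^\perp U$ with $\|a\|\ge\underline\rho$, and $z\in Y_{i-1}$. The entries of $\Gamma'a+z$ are independent normals with standard deviation $\|a\|\ge\eta\log n$. Applying the tail inequality to both tails gives
\[
E_\Gamma\,\mathcal N(\Gamma'a+z,-3\eta)\le C\,E_\Gamma\,\mathcal N(\Gamma'a+z,2\eta)+2.
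\]
By Chernoff's bounds, a sum of independent indicators with mean $\bar\mu$ lies in $[\bar\mu/2-b,\,2\bar\mu+b]$ except with probability $2e^{-b/3}$. Take $b=M\log^2n$. Except with probability $4e^{-b/3}$,
\[
\mathcal N(\Gamma'a+z,-3\eta)\le C\,\mathcal N(\Gamma'a+z,2\eta)+CM\log^2n.
\]
The set of pairs with $\underline\rho\le\|a\|\le n$ and $\|z\|\le2n^2$ has an $\eta/(2n)$-net of size $e^{CM\log n}$. If $\|\Gamma\|\le n$, passing to a net point moves each entry of $\Gamma'a+z$ by at most $\eta$. Also $P(\|\Gamma\|>n)\le e^{-n^2/8}$.

By (\ref{resample}) at stage $i-1$, the conditional probability that $\|G^\sharp\|\le n$ and $G^\sharp$ violates (\ref{count}) is thus at most $e^{-cM\log^2n}$. By Lemma \ref{l2}, the same event for $G$ has probability at most $9^{i(M+1)}e^{-cM\log^2n/2}+o(1)\to0$. Since $\|G\|\le n$ wpa1, (\ref{near}) follows.

\medskip\noindent\emph{Step 5. Proof of (H3).}
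Steps 2 and 4 give $\|v\|\ge\|v\|_1/\sqrt{|B|}\gp\sqrt k/\rho$. If there are two new steps, let $x=c_1(v-\theta)+c_2v$, so that $Xx=c_1\phi+c_2Xv$. Restrict $Xx$ to $I_0$ and use (\ref{window}). Then restrict it to $(m,2m]$ and use (\ref{lowband}), together with (\ref{low}) for $\phi$. We obtain
\[
|c_1|\lp\|(Xx)^{I_0}\|/\sqrt k+|c_2|,\qquad|c_2|\lp\|(Xx)^{>m}\|/\sqrt m+(m/k)^{d-1/2}|c_1|.
\]
Take $m\approx k$ small enough and apply (\ref{op}). This gives $\|x\|\gp\|c\|\sqrt k/\rho$.

If there are old steps, Lemma \ref{l3}(a) shows that every $x$ supported on $B$ has
\[
\|P_{R_o}x\|^2\lp\|x\|_1^2/\kappa_o\lp(k/\kappa_o)\|x\|^2.
\]
Thus $\mathrm{dist}(x,R_o)\ge\|x\|/2$ wpa1, and (H3) follows.

At this point $\Omega_i$ holds wpa1, $\|\ell\|\lp\rho$, and (H4) and (\ref{large}) hold at $q=i$. So Lemma \ref{l3}(b) is available at stage $i$.

\medskip\noindent\emph{Step 6. The multipliers satisfy $|\mu_j|\lp\rho$.}
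Decompose
\begin{equation}\label{three}
h_j^{(j)}=f_j'G'P_L^\perp\ell^{(j)}+g_j'P_L\ell^{(j)}+(P_Re_j)'G'P_L^\perp\ell^{(j)}.
\end{equation}
For the first term, use Lemma \ref{l2} at stage $i-1$ with the rank-one space $\mathcal E=\{xf_j':x\perp L\}$. Moving $G$ along $\mathcal E$ does not change its action on vectors orthogonal to $f_j$. It therefore leaves $v^{(j)}$ and $\ell^{(j)}$ unchanged. Under $G^\sharp$, the first term is centered normal with standard deviation at most $\|\ell^{(j)}\|$. Lemma \ref{l2} and a union bound over $j$ show that its modulus is at most $\|\ell^{(j)}\|\log n$ wpa1.

By (H4), $P_L\ell^{(j)}=\sum_{q<i}c_q\ell_q/\rho_q$ with $\|c\|\lp\|\ell^{(j)}\|$. Since $j\in B_q$ for all $q<i$, (H2) shows that the second term is $\lp\|\ell^{(j)}\|$ in modulus.

For the third term, note that $\|G_{B_q}'\ell_{q'}\|\lp\sqrt{\kappa_q}\,\rho_{q'}$ for all $q,q'<i$. This follows from (H2) when $q'\le q$, and from (\ref{split}) when $q'>q$. Applying (\ref{split}) to $\ell^{(j)}$ as well, we get
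\[
\|G_{B_q}'P_L^\perp\ell^{(j)}\|\lp\sqrt{\kappa_q}\,(\|\ell^{(j)}\|+\rho).
\]
By Lemma \ref{l3}(a), $P_Re_j$ is a sum of vectors $a_{qj}v_q$, each supported on $B_q$ and of norm $\lp\kappa_q^{-1/2}$. So the third term is $\lp\|\ell^{(j)}\|+\rho$ in modulus.

Now (\ref{loo}), (\ref{ell}) and (\ref{three}) give $|\mu_j|\lp\rho+|\mu_j|/\sqrt{k_-}$. As $k_-\gg1$, the claim follows.

\medskip\noindent\emph{Step 7. The coordinatewise bounds.}
It remains to show that $|v_j|\lp1/\rho$ and $|h_j|\lp\rho$ for $j\in B$. Write $\delta=v-v^{(j)}$ and $\xi=\xi^{(j)}$, and put
\[
H=|h_j|/\rho,\qquad\Delta=\|X\delta\|^2+\eta\|\delta_{N^c}\|_1.
\]
By definition,
\begin{equation}\label{diff}
h-\xi=-X'X\delta+\mu_jf_j.
\end{equation}
Consider the terms $\delta_{j'}(h_{j'}-\xi_{j'})$, $j'\in A$. By (\ref{kkt}) and (\ref{kkt2}), they are nonnegative for $j'\ne j$, and at least $\eta|\delta_{j'}|$ for $j'\notin N$. The term $j'=j$ is at least $-|h_j||v_j^{(j)}|$, and $|v_j^{(j)}|\lp1/\rho$ by (\ref{loo}) and (\ref{apriori}). Multiplying (\ref{diff}) by $\delta'$ therefore gives $\Delta\lp\rho\|\delta\|+H$.

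On the other hand, (\ref{re2}) gives $\rho\|\delta\|\lp\sqrt\Delta+\Delta/\sqrt k$. Since $k\gg1$, we conclude that
\begin{equation}\label{gap}
\Delta\lp1+H.
\end{equation}
By (\ref{split}) with the single column $j$, $H\lp\sqrt k$. Hence $\Delta\lp\sqrt k$ and $\rho\|\delta\|\lp\sqrt\Delta$.

For odd $i$ we have $H=0$. For even $i$, let $J$ consist of the $j'\in J_i\setminus\{j\}$ at which $v$ and $v^{(j)}$ have the same sign. By (\ref{large}), $|J_i\setminus J|\lp1+\rho^2\|\delta\|^2\lp\sqrt k$. Thus Lemma \ref{l3}(b) at stage $i$ applies to $J$. It provides $m\approx k$ and a vector $b$ supported on $J$ such that
\[
G^{\le m}b=g_j^{\le m},\qquad\|b\|\lp\|g_j^{\le m}\|/\sqrt k\lp1.
\]
The vector $X(e_j-b)$ vanishes in its first $m$ rows, so its norm is $\lp\rho$ by (\ref{op}). Moreover $h=\xi$ on $J$, and $\xi_j=0$. By (\ref{diff}),
\[
|h_j|=|(e_j-b)'(h-\xi)|\lp\rho\|X\delta\|+|\mu_j|.
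\]
With (\ref{gap}), this says $H\lp\sqrt{1+H}$, so $H\lp1$.

In both cases, then, $H\lp1$ and $\Delta\lp1$. Hence $|v_j|\le|v_j^{(j)}|+\|\delta\|\lp1/\rho$. This completes (H1) and (H2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
By Lemma \ref{l4}, $\mathrm H(i)$ holds whenever $\kappa_i\gg1$, with powers of $\log n$ that depend only on $i$ and $d$. Then (H1) gives $|\supp(v_i)|\approx\kappa_i$ and $\|v_i\|_1\lp\kappa_i^{d+1/2}$. This proves the first claim.

For the other claims, pass to a subsequence along which every $\log k_t/\log\log n$ converges in $[-\infty,\infty]$. Each $k_t$ is then $\gg1$, $\approx1$ or $\ll1$. Let $t$ be the first round, if any, at which $k_t\gg1$ fails. Since $\mathrm H(2t-1)$ holds, $\min_jw_{2t,j}\gp\rho(k_t)$.

If $k_t\ll1$, then $\rho(k_t)\gg1$. By (\ref{zeta}) and (\ref{dev}), $\|G'(Du+\zeta_{2t})\|_\infty<\min_jw_{2t,j}$ wpa1. Hence $v_{2t}$ and all later vectors vanish.

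If $k_t\approx1$, repeat the following parts of the proof of Lemma \ref{l4} with $i=2t$ and $k=\rho=1$: Step 1 for $v$, Step 3 for one new step, and Step 4. These parts require only $k_-\gg1$. They give $|B_{2t}|\lp1$ and $\|v_{2t}\|_1\lp1$. If $t<T$, Step 1 for the next OLS gives $\|v_{2t+1}\|_1\lp1$. The weights in round $t+1$ are then $\gp\lambda_{t+1}\approx\rho(k_{t+1})\gg1$. As in the previous paragraph, $v_{2t+2}$ and all later vectors vanish wpa1.
\end{proof}

\subsection{Proofs in Section 2}

\begin{proof}[Proof of Theorem \ref{t1} and Corollary \ref{c1}]
When $s=0$, all $\zeta_i$ vanish, $v_{2t-1}=\widehat b^{(t)}$ and $v_{2t}=\widehat\theta^{(t)}$. The theorem is then Proposition \ref{p1}. The corollary follows because $k_t=n^{\nu-2at/(2d-1)+o(1)}$.
\end{proof}

\subsection{Proofs in Section 3}

We return to the original $X$ and $u$.

\begin{proof}[Proof of Theorem \ref{t2}]
We have $|\tilde z_j'u|\lp\sigma_j$ and $\|X'\tilde z_j\|_\infty\lp\omega_j$. There are finitely many sign arrays $\epsilon$. By Proposition \ref{p1} and Assumption \ref{a2}, wpa1
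\begin{equation}\label{close}
|\bar\alpha_j(v_i)-\alpha_j|\le|\alpha_j|/2\qquad\text{for all }\epsilon,\ i,\ j.
\end{equation}
We work on this event. Then $\psi_{tj}=\epsilon_{tj}\lambda_t/(2|\bar\alpha_j(v_{2t-1})|)$, and so
\begin{equation}\label{psi}
\lambda_t/(3|\alpha_j|)\le|\psi_{tj}|\le\lambda_t/|\alpha_j|.
\end{equation}
Suppose that round $t$ starts from $Z$ and the columns $A_{2t-1}$ of $X$. By the Frisch--Waugh theorem, its OLS coefficients are $\bar\alpha(v_{2t-1})$ and $v_{2t-1}$. Consider a candidate solution $(a,v)$ of (\ref{alasso}) with $\mathrm{sgn}(a_j)=\epsilon_{tj}$ for all $j$. Its KKT conditions for $Z$ read
\begin{equation}\label{active}
a=\bar\alpha(v)-(Z'Z)^{-1}\psi_t.
\end{equation}
The residual is then $P_Z^\perp(u-Xv)+\sum_j\psi_{tj}\tilde z_j$, and the KKT conditions for $X$ are exactly (\ref{kkt}). By induction, on $\mathcal S_t$ the $X$-coefficients of rounds $1,\ldots,t$ are $v_2,\ldots,v_{2t}$, for any $\epsilon$ that agrees with the realized signs. Part (a) now follows from Proposition \ref{p1}.

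For (b), take $\epsilon_{t'j}=\mathrm{sgn}(\alpha_j)$ in every round. By (\ref{psi}), for $t'\le t$,
\[
|e_j'(Z'Z)^{-1}\psi_{t'}|\le\sigma_j\sum_{j'}\sigma_{j'}|\psi_{t'j'}|\le|\alpha_j|\,s\lambda_{t'}/\tau^2=o(|\alpha_j|).
\]
So the vector $a$ defined by (\ref{active}) with $v=v_{2t'}$ has the prescribed signs. Round by round, $(a,v_{2t'})$ satisfies all the KKT conditions and is the unique solution. Hence $\mathcal S_t$ holds.

For (c), Proposition \ref{p1} gives $v_{2t}=0$ wpa1, and $\bar\alpha(0)=\widehat\alpha^{\rm ora}$. By (\ref{active}),
\[
\|Z(\widehat\alpha^{(t)}-\widehat\alpha^{\rm ora})\|=\Big\|\sum_j\psi_{tj}\tilde z_j\Big\|\le s\lambda_t/\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
In (a), $\lambda_t/\tau^2=\tau_T^*/\tau\to0$. Also $\lambda_1\cdots\lambda_T\gg(\tau_T^*)^{2T}=p^{d-1/2}$, so $k_T\ll1$. Theorem \ref{t2}(c) applies.

For (b), suppose that (\ref{close}) and $\mathcal S_T$ hold, and let $\epsilon$ be the realized signs. In (\ref{active}), $a$ and $\psi_t$ have the same signs, so $\psi_t'a\ge0$. By Cauchy--Schwarz and (\ref{psi}), for each $j$,
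\[
\frac{\lambda_t^2}{9\alpha_j^2\|z_j\|^2}\le\frac{\psi_{tj}^2}{\|z_j\|^2}\le\psi_t'(Z'Z)^{-1}\psi_t\le\psi_t'\bar\alpha(v_{2t})\le\frac{3s\lambda_t}{2}.
\]
Thus $\max_t\lambda_t\le14s\bar\tau^2$. Along any subsequence on which this nonrandom inequality fails, $P(\mathcal S_T)\to0$. Along any subsequence on which it holds, $\lambda_1\cdots\lambda_T\ll p^{d-1/2}$. Then $k_T\gg1$, and Theorem \ref{t2}(a) applies. In both cases $P(\widehat M_T=M^*)\to0$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aza\"\i s, J.-M., Wschebor, M., 2009. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Bayati, M., Montanari, A., 2011. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory} 57.

Bolthausen, E., 2014. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325.

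B\"uhlmann, P., Meier, L., 2008. Discussion of ``One-step sparse estimates in nonconcave penalized likelihood models''. \emph{Annals of Statistics} 36.

Celentano, M., Montanari, A., 2021. CAD: Debiasing the Lasso with inaccurate covariate model. arXiv:2107.14172.

Chen, H., Liao, C., Mei, Z., Shi, Z., 2026. Cointegrated regressors: Where folded concave penalties go beyond LASSO. arXiv:2610.14617.

Davidson, K., Szarek, S., 2001. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ 1.

El Karoui, N., Bean, D., Bickel, P., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences} 110.

Gao, Z., Mei, Z., Shi, Z., Zhou, W., 2026. LASSO for predictive regression: Evidence from the Chinese stock market. arXiv:2612.42648.

Huang, J., Zhang, C.-H., 2012. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research} 13.

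Huang, S.-C., Ing, C.-K., Tsay, R., 2025. Model selection for unit-root time series with many predictors. arXiv:2505.04884.

Janson, S., 1997. \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Lee, J.H., Shi, Z., Gao, Z., 2022. On LASSO for predictive regression. \emph{Journal of Econometrics} 229. arXiv:1810.03140.

Mei, Z., Shi, Z., 2024. On LASSO for high dimensional predictive regression. \emph{Journal of Econometrics} 242.

Mendes, E., 2011. Model selection consistency for cointegrating regressions. arXiv:1104.5667.

Onatski, A., Wang, C., 2021. Spurious factor analysis. \emph{Econometrica} 89.

Phillips, P.C.B., 1998. New tools for understanding spurious regressions. \emph{Econometrica} 66.

Raskutti, G., Wainwright, M., Yu, B., 2010. Restricted eigenvalue properties for correlated Gaussian designs. \emph{Journal of Machine Learning Research} 11.

Reichold, K., Schneider, U., 2025. Beyond the oracle property: Adaptive LASSO in cointegrating regressions with local-to-unity regressors. arXiv:2510.07204.

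Smeekes, S., Wijler, E., 2021. An automated approach towards sparse single-equation cointegration modelling. \emph{Journal of Econometrics} 221.

Zhang, T., 2013. Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.

Zhou, Q., 2014. Monte Carlo simulation for lasso-type problems by estimator augmentation. \emph{Journal of the American Statistical Association} 109.

Zou, H., 2006. The adaptive lasso and its oracle properties. \emph{Journal of the American Statistical Association} 101.
}

\end{document}
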